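# The Limits of Mode Connectivity: A Plotkin Law and Exponentially Long Geodesics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Li and Wu [LLW24] studied a two-layer ReLU student with $m$ neurons and fixed output weights, which learns a teacher with $M$ orthonormal neurons. They found that typical global minima are joined by short paths with few linear pieces.

In this paper, we determine how much of this picture survives without exact orthonormality. First, we compute the smallest probability, over all teachers, that two uniformly random minima are connected. As $M\to\infty$, it is a step function of $m/M$. It vanishes up to $3/2$, takes the values $\dots,\frac16,\frac14,\frac12$, and reaches $1$ only at $2$. The steps are those of Plotkin's bound for binary codes. Second, we show that the same law governs *short* paths when connectivity itself holds. We construct teachers for which two random minima are almost surely connected, yet with the complementary probability every path between them has length $e^{\Omega(M)}$, even if it may incur an inverse-polynomial loss. In both results the teacher neurons are unit vectors with arbitrarily small pairwise inner products.

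## 1 Introduction

The global minima of a neural network can often be joined by simple paths of low loss [FB17, DVSH18, GIP+18]. This phenomenon, called *mode connectivity*, is commonly read as a sign that the landscape is benign. That reading needs more than the existence of a path, since a connected set can be arbitrarily hard to cross.

Lin, Li and Wu [LLW24] proposed three finer measures: the number of linear pieces in a path, the existence of a common center for several minima, and the ratio of geodesic to Euclidean distance. For an orthonormal teacher, they found that any two minima are joined by four pieces once $m\ge 2M-1$. For wider students, uniformly random minima are linearly connected to a common center, and their distance ratio is $O(\sqrt M)$.

We ask how far these results extend to other teachers. The answer is controlled by the function

$$K(\alpha)=\text{the largest even }K\text{ such that }\ \alpha<\frac32+\frac1{2K-2}\qquad(3/2<\alpha<2),$$

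extended by $K(\alpha)=\infty$ for $\alpha\le 3/2$ and $K(\alpha)=1$ for $\alpha\ge2$.

| $\alpha=m/M$ | $(1,\frac32]$ | $\cdots$ | $[\frac{11}7,\frac85)$ | $[\frac85,\frac53)$ | $[\frac53,2)$ | $[2,\infty)$ |
|---|---|---|---|---|---|---|
| $1/K(\alpha)$ | $0$ | $\cdots$ | $1/6$ | $1/4$ | $1/2$ | $1$ |

Our contributions are the following.

- **An exact law for typical minima.** For every teacher and $\alpha>3/2$, with probability at least $K(\alpha)^{1-r}$, $r$ random minima are joined to a common center by six pieces each (Theorem 6). This probability is optimal at every $\alpha$, even if arbitrary paths are allowed (Theorem 7).
- **Exponentially long geodesics.** There are teachers whose random minima are almost surely connected, while with probability $1-1/K(\alpha)$ the distance ratio and the number of pieces are both $e^{\Omega(M)}$. For $\alpha<3/2$ this probability is $1-e^{-\Omega(M)}$ (Theorem 8).
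- **An obstruction at every width.** For some of these teachers, two-piece and star-shaped connectivity fail with probability $1-e^{-\Omega(M)}$, however wide the student is (Proposition 9).

### 1.1 Related works

**Connectivity of minima.** Our model and measures come from [LLW24], and [ZLW25] studies the same orthonormal model modulo permutations. Şimşek et al. [ŞGJ+21] showed that one spare neuron connects all permutations of a minimum. Disconnected minima on finite data sets appear in [KWL+19, Ngu21]. The closest structural result is due to Kim, Mishkin and Pilanci [KMP25]. They describe regularized optima by a polytope with a cardinality constraint, and find widths at which connectivity changes. Theorem 5 is an analogue of that description. These negative results concern the existence of disconnected pairs. They give neither the probability that a random pair is connected nor lower bounds on path length.

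**Sign flips and identifiability.** Negating a ReLU neuron changes it by a linear function, a symmetry studied in [PTS20, MŞGB24]. Our stability lemma uses the Hermite expansion of the loss [GLM18] and the span of the teacher's rank-one matrices [FVD21]. A related alignment estimate appears in [ZGJ21].

**Reconfiguration and codes.** Solution graphs of Boolean formulas can have exponential diameter [GKMP09], and reconfiguring subset sums by moves of three elements is PSPACE-complete [CDE+18]. Here a single move can change a constant fraction of the coordinates, and fractional points are allowed. To handle this, we combine expander codes [SS96], distance amplification [ABN+92] and the local relaxation used in linear programming decoding [FWK05]. We borrow from [KM23, HO24] the idea of storing several encoded copies of a state and rewriting one at a time. The counting argument in Theorem 6 is Plotkin's [Plo60].

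## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max(0,z)$. Norms are Euclidean or Frobenius unless marked otherwise. A number is *fractional* if it lies in $(0,1)$. For $\theta=(w_1,\dots,w_m)\in\mathbb R^{m\times d}$, the loss is

$$\mathcal R(\theta)=\mathbb E_{x\sim\mathrm{Unif}(\mathbb S^{d-1})}\Big[\Big(\sum_{i=1}^m\sigma(w_i\cdot x)-\sum_{j=1}^M\sigma(w_j^*\cdot x)\Big)^2\Big].$$

The minima manifold is $\mathcal M=\{\theta:\mathcal R(\theta)=0\}$. It will turn out to be a finite union of polytopes, and $\mathrm{Unif}(\mathcal M)$ denotes its normalized top-dimensional volume. We always assume that the number of spare neurons $s=m-M$ is positive. The next two definitions follow [LLW24].

**Definition 1 ($k$-piece linear connectivity).** We write $\theta\leftrightarrow\theta'$ if the segment $[\theta,\theta']$ lies in $\mathcal M$. Two minima are *$k$-PL connected* if a chain of at most $k$ such segments joins them.

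**Definition 2 (Normalized geodesic distance).** $G(\theta_1,\theta_2)$ is the infimum of the lengths of paths in $\mathcal M$ from $\theta_1$ to $\theta_2$, divided by $\|\theta_1-\theta_2\|$.

## 3 Two-layer ReLU networks with general teachers

**Assumption 3.** The teacher neurons $w_1^*,\dots,w_M^*$ are pairwise non-parallel unit vectors.

This assumption holds throughout. Our examples have $d=M$ and satisfy a much stronger condition.

**Definition 4.** For $\eta\in[0,1)$, a teacher is *$\eta$-orthonormal* if all nonzero eigenvalues of its Gram matrix lie in $[1-\eta,1+\eta]$.

Such a teacher has $|w_j^*\cdot w_l^*|\le\eta$ for $j\ne l$, and spans at least $M/(1+\eta)$ dimensions. The case $\eta=0$ is the setting of [LLW24]. For $\eta>0$ there may be linear dependencies, which we record as

$$\mathcal L=\Big\{q\in\mathbb R^M:\sum_jq_jw_j^*=0\Big\},\qquad \mathcal C=\mathcal L\cap\{0,1\}^M,$$

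$$\mathcal Q_s=\{q\in\mathcal L\cap[0,1]^M: q\text{ has at most }s\text{ fractional coordinates}\}.$$

We call $\mathcal C$ the *code* of the teacher. Let $p_j(\theta)$ and $q_j(\theta)$ be the total norms of the student neurons that point along $w_j^*$ and $-w_j^*$, respectively.

**Theorem 5.** A point $\theta$ lies in $\mathcal M$ if and only if each neuron is a multiple of a teacher neuron, $p_j(\theta)+q_j(\theta)=1$ for all $j$, and $q(\theta)\in\mathcal L$. The map $q$ is continuous from $\mathcal M$ onto $\mathcal Q_s$. If $\theta\sim\mathrm{Unif}(\mathcal M)$, then $q(\theta)$ is uniform on $\mathcal C$, and almost surely no neuron vanishes.

The proof is in Appendix A.1. Thus a typical minimum is labeled by a random codeword, and a path of minima can have at most $s$ bits in transit at any time.

### 3.1 Piecewise linear and star-shaped connectivity

**Theorem 6.** Let $A=\min\{2^M,K(m/M)\}$, and draw $\theta_1,\dots,\theta_r$ independently from $\mathrm{Unif}(\mathcal M)$. With probability at least $A^{1-r}$, some $\theta^*\in\mathcal M$ is $(2+2\lceil M/s\rceil)$-PL connected to every $\theta_i$.

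If the teacher is $\frac12$-orthonormal and $\frac32M<m\le2M$, then also $G(\theta_1,\theta_2)\le80$ with probability at least $1/K(m/M)-2/M$.

The proof is in Appendix A.2. The next theorem shows that $K(\cdot)$ cannot be improved.

**Theorem 7.** Fix $\alpha\in(1,2)$, $\eta\in(0,1)$ and an even integer $2\le K\le K(\alpha)$. For all large $M$ there is an $\eta$-orthonormal teacher such that, whenever $M<m\le\lceil\alpha M\rceil$, the set $\mathcal M$ has exactly $K$ path components, each of probability $1/K$.

The proof is in Appendix A.3. Together, the two theorems give, for every $\alpha>1$ and $m=\lceil\alpha M\rceil$,

$$\lim_{M\to\infty}\ \inf_{\text{teachers}}\ \mathbb P(\theta_1\text{ and }\theta_2\text{ are connected in }\mathcal M)=\frac1{K(\alpha)}.$$

Even the width $2M-1$ of [LLW24] can fail. For $M\ge3$, the vertices of a regular simplex form a $\frac1{M-1}$-orthonormal teacher with $\mathcal L=\mathbb R\mathbf 1$. Then $\mathcal Q_{M-1}=\{0,\mathbf 1\}$, so half of all pairs are disconnected.

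### 3.2 Geodesic connectivity

One might hope that typical minima are joined by a short path whenever they are connected at all. Our main construction rules this out.

**Theorem 8.** Fix $\alpha\in(1,2)$, $\eta\in(0,1)$ and an even integer $2\le K\le K(\alpha)$. There is $c>0$ such that, for all large $M$, some $\eta$-orthonormal teacher has the following properties at every width $m$ with $|m-\alpha M|\le cM$. Let $\theta_1,\theta_2$ be drawn independently from $\mathrm{Unif}(\mathcal M)$.

1. Almost surely, a piecewise linear path in $\mathcal M$ joins $\theta_1$ to $\theta_2$.
2. With probability at least $1-1/K$, every path from $\theta_1$ to $\theta_2$ along which $\mathcal R\le M^{-29}$ has length at least $e^{cM}$. On the same event, no such path has fewer than $e^{cM}$ linear pieces, and $e^{cM}\le G(\theta_1,\theta_2)<\infty$.

If $\alpha<3/2$, the teacher can be chosen so that the probability in (2) is at least $1-e^{-cM}$ and $|\mathcal C|\ge e^{cM}$.

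By Theorem 6, the probability $1-1/K(\alpha)$ is optimal for $\alpha>3/2$. The bound $1-e^{-cM}$ is optimal up to the value of $c$.

The proof is in Appendix B. The signs of the student neurons store a counter with $e^{\Omega(M)}$ values, in two registers protected by an error-correcting code. There are enough spare neurons to rewrite one register, but too few to erase both. Since the registers must differ by at most one, every path has to count from one endpoint to the other.

### 3.3 Arbitrarily wide students

**Proposition 9.** For every $m>M$, the probability that $r$ independent uniform minima are all linearly connected to a common center is at most $|\mathcal C|^{1-r}$.

The proof is in Appendix A.2. The code does not depend on $m$. So for the teachers in the last sentence of Theorem 8, two random minima are 2-PL connected with probability at most $e^{-cM}$ at every width. For orthonormal teachers, this probability tends to $1$ as $m\to\infty$ [LLW24].

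## 4 Conclusion

Without orthonormality, the connectivity of typical minima is governed by a binary code. A student needs more than $3/2$ times the teacher's width to guarantee short paths with probability bounded away from zero, and twice the width to guarantee them almost surely.

Our lower bounds are worst-case over teachers, and a generic teacher has $\mathcal C=\{0\}$. They also use the fixed output weights of [LLW24]: with free signed output weights, two spare neurons can cancel any linear function. It would be interesting to know whether vector-valued or deeper networks obey a similar law when all layers are trained.

## A Proofs of Theorems 5–7 and Proposition 9

### A.1 Proof of Theorem 5

By continuity and homogeneity, zero loss means that student and teacher agree on $\mathbb R^d$. Since $\sigma(z)=(|z|+z)/2$, comparing even and odd parts gives the equivalent conditions

$$\sum_i|w_i\cdot x|=\sum_j|w_j^*\cdot x|\quad\text{for all }x,\qquad \sum_iw_i=\sum_jw_j^*.$$

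Functions $|v\cdot x|$ with pairwise non-parallel $v\neq0$ are linearly independent, because each is non-differentiable exactly on its own hyperplane. So the first condition says that all neurons lie on teacher lines and $p_j+q_j=1$. The second then reads $\sum_jq_jw_j^*=0$.

A vector $q$ with $f$ fractional coordinates gives positive weight to exactly $M+f$ of the directions $\pm w_j^*$. It can therefore be realized if and only if $f\le s$.

Assigning a direction $\pm w_j^*$ to each neuron defines a *cell* of $\mathcal M$, which is a polytope in the neuron norms. The cells cover $\mathcal M$ and $q$ is linear on each, so $q$ is continuous. For a nonempty cell, the equations $p_j+q_j=1$ define an affine space of dimension $s$. There are two cases.

- The assignment uses both signs of some $w_j^*$. Shifting weight between them changes $\sum_jq_jw_j^*$, so the cell has dimension less than $s$.
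- It uses one sign for each $j$. Then $q$ is a constant element of $\mathcal C$, and the cell is a product of simplices of total dimension $s$.

Hence the top-dimensional cells are indexed by a codeword and a surjection $[m]\to[M]$. Their volume depends only on the multiset of fiber sizes of the surjection. They overlap only where a neuron vanishes, which is a null set. ∎

We will use two consequences. First, every $\theta\in\mathcal M$ satisfies

$$\sum_i\|w_i\|=M,\qquad\|\theta\|\le\sqrt M.\tag{1}$$

Second, under $\mathrm{Unif}(\mathcal M)$, the teacher index of any fixed neuron is uniform on $[M]$.

### A.2 Proofs of Theorem 6 and Proposition 9

Call a minimum *reduced* if its nonzero neurons have distinct directions. Parts (a) and (b) below extend observations of [LLW24].

**Lemma 10.**

(a) Two minima satisfy $\theta\leftrightarrow\theta'$ if and only if, for each $i$, the neurons $w_i,w_i'$ lie on a common closed ray from the origin.

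(b) Every minimum is linearly connected to a reduced minimum with the same $q$.

(c) If $\theta$ is reduced and $[q(\theta),q']\subset\mathcal Q_s$, then $\theta\leftrightarrow\theta'$ for some reduced $\theta'$ with $q(\theta')=q'$.

(d) Two reduced minima with the same $q\in\mathcal C$ are $2\lceil M/s\rceil$-PL connected.

*Proof.* (a) If the neurons share rays, the network function is affine along the segment, hence constant. Conversely, apply (1) to $\theta$, $\theta'$ and their midpoint. This forces equality in every triangle inequality $\|w_i+w_i'\|\le\|w_i\|+\|w_i'\|$.

(b) Move all the weight of each direction to one of its neurons, and apply (a).

(c) The directions needed by $q(\theta)$ or $q'$ are those needed by their midpoint, so there are at most $m$ of them. Assign the ones missing from $\theta$ to distinct zero neurons. Give each direction the weight prescribed by $q'$, and apply (a).

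(d) Both minima place the same $M$ vectors and leave $s$ neurons at zero. Split the vectors into $\lceil M/s\rceil$ groups of size at most $s$, and treat the groups in turn. Let $D$ be the set of target neurons of the current group, and suppose that $o$ of them are occupied. There are $s-(|D|-o)\ge o$ zero neurons outside $D$. One segment moves the occupants there, and a second moves the group into $D$. Earlier groups are not disturbed. ∎

**Proof of Theorem 6.** Choose a maximal set $\mathcal C_0\subset\mathcal C$ whose pairwise Hamming distances exceed $s$. We claim that $|\mathcal C_0|\le A$. This is clear unless $3/2<m/M<2$. In that range, put $K=K(m/M)$ and suppose that $\mathcal C_0$ contains $K+1$ words. Each coordinate separates at most $\frac K2(\frac K2+1)$ pairs of them, so

$$\binom{K+1}2s<\frac{K(K+2)}4M,\qquad\text{that is,}\qquad\frac mM<\frac32+\frac1{2(K+2)-2}.$$

This contradicts the definition of $K$.

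By maximality, we can assign to each codeword an element of $\mathcal C_0$ within distance $s$. The segment between the two lies in $\mathcal Q_s$. By Jensen's inequality, $q(\theta_1),\dots,q(\theta_r)$ are all assigned the same element $q^*$ with probability at least $A^{1-r}$. In that case take any reduced $\theta^*$ with $q(\theta^*)=q^*$, and apply Lemma 10(b), (c) and (d).

For the last statement, $m>3M/2$ gives a path from $\theta_1$ to $\theta_2$ with at most 12 pieces on this event. By (1), its length is at most $24\sqrt M$.

It remains to bound $\|\theta_1-\theta_2\|$ from below. Consider the neurons that have the same teacher index in both minima. Their total norm in $\theta_1$ has expectation $1$, so it is at most $M/2$ with probability at least $1-2/M$. Every other neuron satisfies $\|w_i^{(1)}-w_i^{(2)}\|^2\ge\frac34\|w_i^{(1)}\|^2$. By Cauchy–Schwarz,

$$\|\theta_1-\theta_2\|^2\ge\frac34\cdot\frac{(M/2)^2}m\ge\frac{3M}{32}.$$

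Thus $G\le24\sqrt{32/3}<80$. ∎

**Proof of Proposition 9.** Almost surely, $q(\theta_i)\in\mathcal C$ and $\theta_i$ has no zero neuron. By Lemma 10(a), a minimum $\theta^*\leftrightarrow\theta_i$ uses only directions that $\theta_i$ uses, so $q(\theta^*)=q(\theta_i)$. A common center therefore requires $r$ independent uniform codewords to coincide. ∎

### A.3 Proof of Theorem 7

We first show that a linear system with repeated coordinates can be realized by a teacher.

**Lemma 11.** Let $\kappa\ge12$, and let $\mathcal A\subset\mathbb R^M$ be an affine subspace containing a point $y^0\in\{0,1\}^M$. Suppose that each coordinate function on $\mathcal A$ is constant or occurs at least $\kappa$ times. Let $\iota$ replace $y_j$ by $1-y_j$ whenever $y_j^0=1$. Then some $(6/\kappa)$-orthonormal teacher in $\mathbb R^M$ has $\mathcal L=\iota(\mathcal A)$.

*Proof.* The set $\mathcal L=\iota(\mathcal A)$ is a linear subspace. Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. The repetitions give

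$$1-\Pi_{jj}=\sup\{q_j^2:q\in\mathcal L,\ \|q\|\le1\}\le1/\kappa.$$

Let $\Gamma$ have entries $\Pi_{jl}^2$. Since $\sum_l\Pi_{jl}^2=\Pi_{jj}$, each row of $I-\Gamma$ has absolute sum at most $3/\kappa$. By the Neumann series, $\Gamma b=\mathbf 1$ has a solution with $\|b-\mathbf 1\|_\infty\le6/\kappa$.

Set $w_j^*=\mathrm{diag}(b)^{1/2}\Pi e_j$. The Gram matrix $\Pi\,\mathrm{diag}(b)\,\Pi$ has unit diagonal and kernel $\mathcal L$. Its other eigenvalues lie in $[1-6/\kappa,1+6/\kappa]$. ∎

The isometry $\iota$ preserves the cube and the distance of each coordinate from $\{0,1\}$. We therefore use it to identify $\mathcal L$ with $\mathcal A$.

Fix an integer $\kappa\ge\max(12,6/\eta)$. For $\lambda\in\mathbb R^K$ with $\sum_i\lambda_i=1$, the *selector functions* are

$$\lambda(S)=\sum_{i\in S}\lambda_i,\qquad S\subset[K],\ |S|=K/2.$$

Any two indices are separated by exactly a fraction $\beta=K/(2K-2)$ of these sets. The hypothesis $K\le K(\alpha)$ says that $\alpha-1<\beta$.

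Define $\mathcal A$ by listing its $M$ coordinates. Take $\kappa$ copies of each $\lambda_i$, then as many full copies of the family of selector functions as fit, and then zeros. The points of $\mathcal A$ in the cube correspond to probability vectors $\lambda$. If $\lambda$ has two positive entries, then $\lambda(S)$ is fractional for every $S$ that separates them. This gives at least $\beta M-O(1)>s$ fractional coordinates.

Hence $\mathcal Q_s=\mathcal C$ consists of $K$ points. By Theorem 5, their preimages are equally likely and no path joins two of them. By Lemma 10(b) and (d), each preimage is path connected. ∎

## B Proof of Theorem 8

We may assume $\eta\le1/100$. We keep $\kappa$ and $\beta$ from Appendix A.3.

### B.1 Networks of small loss

Define

$$\hat q_j(\theta)=\sum_i\sigma(-2w_i\cdot w_j^*-\|w_i\|).$$

This equals $q_j(\theta)$ whenever all neurons lie on teacher lines. For all $\theta,\theta'$,

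$$\|\hat q(\theta)-\hat q(\theta')\|_\infty\le3\sum_i\|w_i-w_i'\|\le3\sqrt m\,\|\theta-\theta'\|.\tag{2}$$

**Lemma 12.** There is an absolute constant $C_0\ge1$ with the following property. Let the teacher be $\frac1{100}$-orthonormal with $d=M\ge2$. Let $0<\xi\le\frac12$ and $\mathcal R(\theta)\le(\xi/(C_0M^2))^4$. Then $\|\theta\|\le C_0M$, and there is $y\in\mathcal L\cap[-\xi,1+\xi]^M$ such that:

- $\|y-\hat q(\theta)\|_\infty\le\xi$;
- at most $s$ coordinates of $y$ are farther than $\xi$ from $\{0,1\}$.

*Proof.* In this proof $\eta=1/100$, and implicit constants are absolute.

*Step 1: rank-one matrices near the teacher span.* Let $\mathcal S=\mathrm{span}\{w_j^*w_j^{*T}\}$. For a unit vector $z$, let $\psi(z)=\mathrm{dist}(zz^T,\mathcal S)^2$. We show that

$$\min_{j,\pm}\|z\pm w_j^*\|^2\le32\,\psi(z).\tag{3}$$

Write $zz^T=\sum_jb_jw_j^*w_j^{*T}+E$ with $\|E\|^2=\psi(z)$, and order the indices so that $|b_1|\ge|b_2|\ge\cdots$. Let $e$ be a unit vector in $\mathrm{span}(w_1^*,w_2^*)$ orthogonal to $w_1^*$. The inequality $\sum_j(w_j^*\cdot x)^2\le(1+\eta)\|x\|^2$ gives

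$$\sum_{j\ge2}(w_j^*\cdot w_1^*)^2\le\eta,\qquad(w_2^*\cdot e)^2\ge1-\eta^2,\qquad\sum_{j\ge3}(w_j^*\cdot e)^2\le\eta+\eta^2.$$

Compress $\sum_jb_jw_j^*w_j^{*T}$ to the plane with basis $(w_1^*,e)$. The result differs from $\mathrm{diag}(b_1,b_2)$ by at most $2\eta|b_2|$ on the diagonal, and by at most $\sqrt{\eta(1+\eta)}\,|b_2|$ off it. Its smallest singular value is therefore at least $|b_2|/2$. The compression of $zz^T$ is singular, so $|b_2|\le2\|E\|$. Hence

$$\|zz^T-b_1w_1^*w_1^{*T}\|_{\rm op}\le\|E\|+(1+\eta)|b_2|\le4\|E\|.$$

Applying this matrix to unit vectors orthogonal to $w_1^*$ gives $1-(z\cdot w_1^*)^2\le16\psi(z)$, which implies (3).

*Step 2: moments.* Write $w_i=\rho_iz_i$ with $\rho_i\ge0$ and $\|z_i\|=1$, and set

$$T_k=\sum_i\rho_iz_i^{\otimes k}-\sum_j(w_j^*)^{\otimes k}.$$

By homogeneity, the loss under standard Gaussian inputs is $\Delta^2:=M\mathcal R(\theta)\le1$. The Hermite expansion gives $\Delta^2=\sum_k\hat\sigma_k^2\|T_k\|^2$, and the Hermite coefficients $\hat\sigma_0,\hat\sigma_1,\hat\sigma_2,\hat\sigma_4$ of ReLU are nonzero. Thus $\|T_k\|=O(\Delta)$ for $k=0,1,2,4$.

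The case $k=0$ gives $\|\theta\|\le\sum_i\rho_i=O(M)$. Pair $T_4$ with the orthogonal projection of $\mathbb R^{M\times M}$ onto $\mathcal S^\perp$, whose Frobenius norm is at most $M$. The teacher terms vanish, so $\sum_i\rho_i\psi(z_i)=O(M\Delta)$.

*Step 3: rounding.* Replace each $z_i$ by a nearest vector $\bar z_i\in\{\pm w_j^*\}$. By (3) and Cauchy–Schwarz,

$$\sum_i\rho_i\|z_i-\bar z_i\|=O(\zeta),\qquad\text{where }\zeta:=M\sqrt\Delta\le\xi/C_0.$$

Let $p,q$ be the total norms in the rounded network. By (2), $\|q-\hat q(\theta)\|_\infty=O(\zeta)$. The bounds on $T_2$ and $T_1$ give

$$\Big\|\sum_j(p_j+q_j-1)w_j^*w_j^{*T}\Big\|=O(\zeta),\qquad\Big\|\sum_j(p_j-q_j-1)w_j^*\Big\|=O(\zeta).$$

The Gram matrix of the matrices $w_j^*w_j^{*T}$ has unit diagonal and off-diagonal row sums at most $\eta$. So the first estimate gives $\|p+q-\mathbf 1\|=O(\zeta)$. The second then gives $\|\sum_jq_jw_j^*\|=O(\zeta)$. By Definition 4, the projection $y$ of $q$ onto $\mathcal L$ satisfies $\|y-q\|=O(\zeta)$.

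For large $C_0$, every $p_j+q_j$ is positive. Thus at most $s$ indices have both $p_j>0$ and $q_j>0$, and every other $q_j$ is within $O(\zeta)$ of $\{0,1\}$. Also $0\le q_j\le1+O(\zeta)$ for all $j$. All claims follow once $C_0$ is large enough. ∎

### B.2 The counter

We need two standard expansion properties.

**Lemma 13.** Let $\delta=2^{-22}$, $\varepsilon\in(0,1)$ and $g=\lceil2/(\delta\varepsilon)\rceil$. For every $n\ge g$ divisible by $16$, there are $n/2$ subsets of $[n]$ of size $16$ (*checks*) and $n$ subsets of size $g$ (*samples*) such that every nonempty $S\subset[n]$ satisfies the following.

(a) If $|S|\le\delta n$, then more than half of the elements of $S$ are the only element of $S$ in some check.

(b) If $|S|>\delta n$, then $S$ meets at least $(1-\varepsilon)n$ samples.

*Proof.* Let the checks be the blocks of eight independent uniform partitions of $[n]$ into blocks of size $16$. Fix $S$ of size $t\le\delta n$, and reveal its $8t$ placements one at a time. Call a placement a collision if its block already contains an element of $S$. Each has conditional probability at most $32t/n$ of being one. So the probability that some such $S$ has at least $2t$ collisions is at most

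$$\sum_{1\le t\le\delta n}(en/t)^t\,2^{8t}(32t/n)^{2t}\le\sum_{t\ge1}(e/16)^t<1.$$

With fewer than $2t$ collisions, more than $4t$ placements are alone in their block. They involve more than $t/2$ elements, which proves (a).

For independent uniform samples, (b) fails with probability at most $4^ne^{-\delta g\varepsilon n}<1$. ∎

**States.** The words of $\{0,1\}^n$ with even weight on each check form a binary linear code of dimension $h\ge n/2$. Renumber the positions so that the first $h$ bits parametrize this code. For $0\le U<2^h$, let $\mathrm{enc}(U)$ be the word whose first $h$ bits spell $U$, most significant bit first. A *state* is a pair of registers

$$(u,v)=(\mathrm{enc}(U),\mathrm{enc}(V))\quad\text{with}\quad V-U\in\{0,1\}.$$

We order the $2^{h+1}-1$ states by $U+V$. Consecutive states differ in one register only.

Let $\ell$ be the least integer with $2^\ell\ge3K+2$. The *prefix* of $U$ is $\lfloor U/2^{h-\ell}\rfloor$. The following sets of positions are called *windows*:

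- each check and each sample, in each register;
- the quadruples $(u_{l-1},v_{l-1},u_l,v_l)$ for $2\le l\le h$;
- the prefix window $W=(u_1,\dots,u_\ell,v_1,\dots,v_\ell)$.

A binary pattern on a window is *allowed* if it is the restriction of a state. We claim:

$$(\mathrm{enc}(U),\mathrm{enc}(V))\text{ is a state whenever all its quadruples are allowed.}\tag{4}$$

To see this, let $Z_l$ be the number spelled by $v_1\dots v_l$ minus the number spelled by $u_1\dots u_l$. Then $Z_l=2Z_{l-1}+v_l-u_l$. In a state, every $Z_l$ lies in $\{0,1\}$, so $Z_l=|v_l-u_l|$ by parity. Allowed quadruples therefore satisfy $v_1\ge u_1$ and

$$|v_l-u_l|=2|v_{l-1}-u_{l-1}|+v_l-u_l.$$

Conversely, these relations give $Z_l=|v_l-u_l|$ by induction, and $Z_h=V-U$. This proves (4).

**The affine space.** Introduce real variables $x=(u,v)\in\mathbb R^{2n}$, and $\mu_B(a)$ for each window $B$ and each allowed pattern $a$ on $B$. Impose the equations

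$$\sum_a\mu_B(a)=1,\qquad\sum_aa_i\,\mu_B(a)=x_i\quad(i\in B).\tag{5}$$

For a pattern $a$ on $W$, let $P(a)$ be the number spelled by its $u$-part. Define $\Lambda(a)\in\mathbb R^K$ by

$$\Lambda(a)=\begin{cases}e_j&\text{if }P(a)=3j,\ 1\le j\le K,\\ (e_j+e_{j+1})/2&\text{if }3j<P(a)<3j+3,\ 1\le j<K,\\ (e_K+e_1)/2&\text{otherwise.}\end{cases}$$

Put $\lambda=\sum_a\mu_W(a)\Lambda(a)$. Let $\mathcal A\subset\mathbb R^M$ be the image of the solution set of (5) under the following list of coordinates.

1. *Auxiliary coordinates:* $\kappa$ copies of each $x_i$ and each $\mu_B(a)$.
2. *Parity coordinates:* $\kappa'$ copies of $\sum_a\mu_B(a)\bigoplus_{i\in I}a_i$, for each sample window $B$ and each $I\subset B$. There are $N=\kappa'2^gn$ of these per register.
3. *Selector coordinates:* equally many copies of each selector function $\lambda(S)$, with $N_0$ coordinates in total.
4. Zero coordinates, to bring the total to $M$.

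There are $O(n)$ auxiliary coordinates. Fix a constant $\kappa'\ge\kappa$ so that their number is at most $\varepsilon N$. From now on, implicit constants may depend on $\alpha,\eta,K$.

**Parameters.** We need

$$(2+\varepsilon)N+N_0\le M,\qquad(\tfrac12+\varepsilon)N\le s-\beta N_0<(1-\varepsilon)N.\tag{6}$$

Each of $N$ and $N_0$ can be any large multiple of a fixed constant. We make one of two choices.

- *Case I (the general statement).* Take $\varepsilon=1/10$. Fix $\nu\in(0,\alpha-1)$ with $3\nu+(\alpha-1)/\beta<1$, which is possible because $\alpha-1<\beta$. Take $N=\nu M+O(1)$ and $\beta N_0=(\alpha-1-\frac34\nu)M+O(1)$.
- *Case II (the statement for $\alpha<3/2$).* Fix $\varepsilon\in(0,1/10]$ with $(2+\varepsilon)(\alpha-1)<1-2\varepsilon$. Take $N_0=0$ and $(1-2\varepsilon)N=(\alpha-1)M+O(1)$.

In both cases $n=\Theta(M)$, and (6) holds with slack $\Omega(M)$ at $s=(\alpha-1)M$. It therefore holds whenever $|m-\alpha M|\le cM$, for small $c$ and large $M$.

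**The teacher.** Each state defines a point of $\mathcal A\cap[0,1]^M$, by taking every $\mu_B$ to be a point mass. Conversely, at a binary point of $\mathcal A$, every $\mu_B$ is a point mass. The checks and (4) then show that $x$ is a state.

In Case II, the binary points are therefore all the states. In Case I, they are the states for which $U$ has prefix $3j$ with $j\in[K]$. These form $K$ *classes*, each of size $2^{h-\ell+1}$.

Lemma 11 now gives an $\eta$-orthonormal teacher whose code $\mathcal C$ is this set of binary points.

### B.3 Typical minima are connected

Consider the segment in $\mathcal A$ between two consecutive states. Its fractional coordinates are of three kinds.

- There are at most $\varepsilon N$ auxiliary coordinates.
- At most $N/2$ parity coordinates are fractional. Only one register changes, and two patterns on a sample differ in none or exactly half of their parities.
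- At most $\beta N_0$ selector coordinates are fractional, because $\lambda$ stays in one edge of the probability simplex.

By (6), the segment lies in $\mathcal Q_s$. So any two elements of $\mathcal C$ are joined by a chain of segments in $\mathcal Q_s$. Theorem 5 and Lemma 10(b)–(d) now give part (1).

### B.4 Every path must count

Set $\xi=M^{-5}$. For large $M$, Lemma 12 applies whenever $\mathcal R\le M^{-29}$. Write $\langle t\rangle=\mathrm{dist}(t,\{0,1\})$, and call a coordinate $y_j$ *blurred* if $\langle y_j\rangle>\xi$.

Let $y\in\mathcal A\cap[-\xi,1+\xi]^M$. Each $\mu_B$ has boundedly many entries, which are at least $-\xi$ and sum to $1$. It is thus within $O(\xi)$ of a probability distribution $\tilde\mu_B$ on the allowed patterns. The union bound under $\tilde\mu_B$ gives two facts.

**(F1)** For $\{0,1\}$-valued functions $f,f'$ of the pattern, $\langle\mathbb E(f\oplus f')\rangle\le\langle\mathbb Ef\rangle+\langle\mathbb Ef'\rangle$.

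**(F2)** Let $I\subset B$, and suppose that $|x_i-b_i|\le t$ for all $i\in I$, where $b\in\{0,1\}^I$. Then the pattern agrees with $b$ on $I$ with probability at least $1-t|I|-O(\xi)$.

**Lemma 14.** If fewer than $(1-\varepsilon)N/2$ parity coordinates of a register are blurred, then that register is within $O(1/M)$ of some $\mathrm{enc}(U)$ in the sup norm.

*Proof.* Say the register is $u$. Call a sample *good* if fewer than half of its $2^g$ parities are blurred. Every other sample contributes at least $N/(2n)$ blurred coordinates, so fewer than $(1-\varepsilon)n$ samples are not good.

Let $i$ lie in a good sample. The pairs $\{I,I\triangle\{i\}\}$ partition the subsets of that sample, so in some pair neither parity is blurred. By (F1), $\langle u_i\rangle=O(\xi)$.

Let $S$ be the set of positions that lie in no good sample. By Lemma 13(b), $|S|\le\delta n$. In successive rounds, remove from $S$ all positions that are the only element of $S$ in some check. By Lemma 13(a), $S$ is empty after $\lceil\log_2n\rceil$ rounds.

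In every allowed pattern on a check, each bit is the parity of the other fifteen. So by (F1), a bound $t$ on $\langle u_i\rangle$ outside $S$ becomes $15t+O(\xi)$ after one round. At the end, $\langle u_i\rangle=O(n^4\xi)=O(1/M)$ for all $i$. By (F2), the rounded register is allowed on every check, so it equals some $\mathrm{enc}(U)$. ∎

Now let $\gamma:[0,1]\to\mathbb R^{m\times M}$ be a path with $\mathcal R\le M^{-29}$. Suppose that its endpoints are minima whose codewords have first registers $\mathrm{enc}(U_1)$ and $\mathrm{enc}(U_2)$, with $U_1<U_2$.

Read continuous functions $\hat u(t),\hat v(t),\hat\mu_W(t)$ from fixed copies of the auxiliary coordinates of $\hat q(\gamma(t))$, using the identification $\iota$. With $\tau=1/(100\ell)$, define the closed sets

$$F_U=\{t:\|\hat u(t)-\mathrm{enc}(U)\|_\infty\le\tau\},\qquad F'_V=\{t:\|\hat v(t)-\mathrm{enc}(V)\|_\infty\le\tau\},$$

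$$E_j=\Big\{t:\sum_{a:P(a)=3j}\hat\mu_W(t)(a)\ge\tfrac34\Big\}\qquad(j\in[K]).$$

In Case II, set $E_j=\emptyset$ instead. Note that $0\in F_{U_1}$ and $1\in F_{U_2}$. At each time $t$, Lemma 12 supplies a point $y$ within $\xi$ of $\hat q(\gamma(t))$ that has at most $s$ blurred coordinates.

**Claim 1.** *These sets cover $[0,1]$.*

Consider Case I. If some $\lambda_j>9/10$ at $y$, then $\tilde\mu_W(P=3j)\ge4/5-O(\xi)$, because $\Lambda(a)_j\le1/2$ unless $P(a)=3j$. So $t\in E_j$.

Otherwise, two entries of $\lambda$ are at least $1/(10K)$, and all entries are at least $-O(\xi)$. Every selector function that separates these two entries is blurred. This accounts for $\beta N_0$ blurred coordinates.

In this situation, and always in Case II, (6) leaves fewer than $(1-\varepsilon)N$ blurred parity coordinates. Lemma 14 applies to one of the registers, so $t$ lies in some $F_U$ or $F'_V$.

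**Claim 2.** *Two distinct sets can meet only in the following ways:*

- *$F_U$ meets $F'_V$ with $V\in\{U,U+1\}$;*
- *$E_j$ meets $F_U$, and $U$ has prefix $3j$;*
- *$E_j$ meets $F'_V$, and $V$ has prefix $3j$ or $3j+1$.*

The sets $F_U$ are pairwise disjoint because $\tau<1/2$, and so are the sets $F_V'$. The sets $E_j$ are pairwise disjoint because $\tilde\mu_W$ is a probability distribution.

On $F_U\cap F'_V$, (F2) shows that all quadruples of $(\mathrm{enc}(U),\mathrm{enc}(V))$ are allowed, so (4) applies.

On $E_j\cap F'_V$, a pattern drawn from $\tilde\mu_W$ has $u$-part $3j$ with probability at least $3/4-O(\xi)$. By (F2), its $v$-part is the prefix of $V$ with probability at least $0.98$. Some allowed pattern has both properties, and in a state the prefix of the second register exceeds that of the first by $0$ or $1$. The argument for $E_j\cap F_U$ is the same.

**Claim 3.** *In Case II, $F_U\ne\emptyset$ whenever $U_1<U<U_2$. In Case I, if the endpoints lie in classes $i<i'$, then $F_U\neq\emptyset$ for every $U$ with prefix $3i+2$.*

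Suppose that such an $F_U$ is empty. Put the sets $F_{U'}$ with $U'<U$, the sets $F'_V$ with $V\le U$, and (in Case I) the sets $E_j$ with $j\le i$ into one family. Put all remaining sets into a second family. By Claim 2, the two unions are disjoint. They are closed, they cover $[0,1]$ by Claim 1, and they contain $0$ and $1$, respectively. This contradicts the connectedness of $[0,1]$.

**Completing the proof.** At times in different sets $F_U$, the values of $\hat u$ differ by at least $1/2$ in the sup norm. By (2), if $D$ of these sets are nonempty, then

$$\mathrm{length}(\gamma)\ge\frac{D-1}{6\sqrt m}.$$

By Theorem 5, the codewords of $\theta_1,\theta_2$ are independent and uniform on $\mathcal C$.

- In Case I, they lie in different classes with probability $1-1/K$. Claim 3 then gives $D\ge2^{h-\ell}$.
- In Case II, $|\mathcal C|=2^{h+1}-1$, and each value of $U$ has probability at most $2^{1-h}$. So $|U_1-U_2|>2^{h/2}$ with probability at least $1-6\cdot2^{-h/2}$. Claim 3 then gives $D\ge2^{h/2}$.

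Since $h=\Theta(M)$, the length is $e^{\Omega(M)}$ in both cases. By Lemma 12, each linear piece of $\gamma$ has length at most $2C_0M$. By (1), $\|\theta_1-\theta_2\|\le2\sqrt M$. Hence the number of pieces and $G(\theta_1,\theta_2)$ are also $e^{\Omega(M)}$, and $G$ is finite by part (1). Decreasing $c$ completes the proof. ∎
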